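# Sampling Versus Maximizing Uncertainty: What Try Hard Thompson Sampling Gains and Misses in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) give two exploration rules for logistic simple regret. MULog plays the most uncertain action, and THaTS imitates it with one Gaussian sample. We ask how good an experiment each rule performs on a given action set. The two rules turn out to be incomparable.

With the maximum-likelihood recommendation, the first-order regret of THaTS is at most $\min\{d,29W\}/\sqrt{\kappa_*T}$. Here $W$ is the largest optimal-design Gaussian width of a subset of the actions. Thus THaTS is minimax optimal, and it can beat MULog by a factor of order $(d/\log d)^{1/4}$. Its weakness concerns probes: on the probe instance of Liu et al., it gains only a constant factor from the probes whenever $\kappa_*\lesssim d/\log d$, while MULog gains a factor $\sqrt{\kappa_*}$.

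Relative to the optimal width $w_*$ of the whole action set, the worst-case losses of THaTS, MULog and their even mixture are of order $d/w_*$, $(d/w_*)^{1/2}$ and $(d/w_*)^{1/3}$. All three exponents are tight.

## 1 Introduction

We consider a learner that spends $T$ rounds collecting binary rewards from a $d$-dimensional logistic model and then recommends one action. Liu et al. (2026) showed that the minimax simple regret is of order $d/\sqrt{\kappa_*T}$ up to logarithms, where $1/\kappa_*$ is the reward variance of the best action. Their deterministic algorithm MULog attains this rate. Their randomized algorithm, Try Hard Thompson Sampling (THaTS), is cheaper, and its guarantee is worse by $\sqrt d$. In their experiments, both algorithms profit from *probes*: actions with low reward and high information.

That analysis treats the Gaussian sample as a noisy estimate of maximal uncertainty, so it can only find THaTS to be the weaker rule. Maximal uncertainty is not the quantity that determines simple regret, however. So we ask: **on a given action set, which rule runs the better experiment, and how far is each from the best one?**

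The natural benchmark is the Gaussian width $w_*$ of an optimal design. Deleting actions can increase $w_*$, because the deleted actions may be useful probes. Let $W$ be the largest value obtainable by deletion. We show that THaTS always attains $W$ up to a universal constant. So it can fall behind the optimal design only on action sets that are easier than one of their own subsets. MULog has no such property, but it uses probes that THaTS overlooks.

| Rule | First-order bound on $\sqrt{\kappa_*T}\times$ regret | Worst ratio to $w_*$ | Regret on the probe instance, $\kappa_*\lesssim d/\log d$ |
|---|---|---|---|
| THaTS | $\min\{d,\,29W\}$ | $\Theta((d/\log d)^{1/2})$ | $\Theta(d/\sqrt{\kappa_*T})$ |
| MULog | $(dw_*)^{1/2}$ | $\Theta((d/\log d)^{1/4})$ | $O(d/(\kappa_*\sqrt T))$ |
| Even mixture | $\min\{3(dw_*^2)^{1/3},\,41W\}$ | $\Theta((d/\log d)^{1/6})$ | $O(d/(\kappa_*\sqrt T))$ |

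Gaussian-width designs for linear bandits are due to Katz-Samuels et al. (2020), and Maiti et al. (2026) use $w_*$ to describe non-adaptive $\varepsilon$-best-arm identification. Both works solve a design problem explicitly. Max-uncertainty sampling is the algorithm of Wynn (1970), whose convergence in generalized linear models was studied by Freise et al. (2021).

For randomized exploration in linear bandits, Abeille et al. (2025) remove the extra $\sqrt d$ on smooth, strongly convex action sets. A recent preprint (arXiv:2612.40460) obtains $O(d\sqrt T)$ cumulative regret on every compact convex action set with one linear optimization per round. The worst-case linear rate $d/\sqrt T$ is therefore already available at that computational cost. Our bound replaces $d$ by $W$, which can be as small as $\sqrt{d\log d}$.

Two further ideas have precedents. That random linear queries overlook long vectors is familiar from Brieden et al. (2001). Maximizing over subsets follows the definition of hereditary discrepancy (Lovász et al., 1986).

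**The paper makes three contributions.** **First,** we separate the two rules in both directions, with lower bounds valid for any recommendation rule. **Second,** we prove that one Gaussian sample reduces the width at the rate set by $W$. This closes the first-order $\sqrt d$ gap of Liu et al. without changing how THaTS explores. **Third,** we determine the worst-case loss of each rule and of the best mixture of the two.

## 2 Preliminaries

### 2.1 Notation

We write $\mu(z)=1/(1+e^{-z})$ and $\|x\|_A^2=x^\top Ax$. The Euclidean ball of radius $S$ is $\mathbb B_d(S)$, and $g$ is a standard Gaussian vector. For compact $B\subset\mathbb R^d$, let $h_B(z)=\max_{x\in B}x^\top z$. The letters $c,C$ denote positive constants, which are universal except in Appendix B.

### 2.2 Problem Setup

The features $\phi(\mathcal A)\subseteq\mathbb B_d(1)$ form a compact set spanning $\mathbb R^d$, with $d\ge2$. Action $a$ yields a Bernoulli reward with mean $\mu(\phi(a)^\top\theta)$, where $\|\theta\|\le S$. For an optimal action $a_*$, put $\kappa_*(\theta)=1/\dot\mu(\phi(a_*)^\top\theta)$. A recommendation $\hat a$ has simple regret
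$$\mathfrak R=\mu(\phi(a_*)^\top\theta)-\mu(\phi(\hat a)^\top\theta).$$

The *first-order constant* of an algorithm at $\theta_0$ is
$$\mathfrak C(\theta_0)=\sup_{\theta_T\to\theta_0}\ \limsup_{T\to\infty}\sqrt{\kappa_*(\theta_0)T}\ \mathbb E_{\theta_T}[\mathfrak R],$$
where the sequences lie in $\mathbb B_d(S)$. By compactness, a bound on $\mathfrak C$ valid for every $\theta_0$ also bounds $\limsup_T\sup_\theta\sqrt{\kappa_*(\theta)T}\,\mathbb E_\theta[\mathfrak R]$.

### 2.3 Logistic regression and the two rules

Let $\mathcal L_t(\theta)$ be the negative log-likelihood of the first $t-1$ rounds plus $\lambda\|\theta\|^2$. Let $\hat\theta_t$ and $\bar\theta_t$ be its minimizers over $\mathbb R^d$ and $\mathbb B_d(S)$. We allow any past-measurable nonempty closed confidence sets
$$\mathcal W_t\subseteq\{\theta\in\mathbb B_d(S):\mathcal L_t(\theta)\le\mathcal L_t(\bar\theta_t)+b\},$$
where $\lambda\ge1$ and $b$ are at most polylogarithmic in $T$. This covers the choices of Liu et al., with an empty set replaced by $\{\bar\theta_t\}$.

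Start from $L_1=\lambda I$. The two rules select $A_t$ as follows.

- **MULog** maximizes $\sqrt{\dot\mu(\phi(a)^\top\theta)}\,\|\phi(a)\|_{L_t^{-1}}$ over $a\in\mathcal A$ and $\theta\in\mathcal W_t$.
- **THaTS** draws $\tilde\theta_t\sim\mathcal N(0,L_t^{-1})$ and maximizes $\sqrt{\dot\mu(\phi(a)^\top\bar\theta_t)}\,|\phi(a)^\top\tilde\theta_t|$.

With $\phi_t=\phi(A_t)$, both set $L_{t+1}=L_t+\dot\mu(\phi_t^\top\theta_t')\phi_t\phi_t^\top$ for some $\theta_t'\in\mathcal W_t$.

We recommend an action greedy for $\hat\theta_{T+1}$. Liu et al. mention this recommendation without a guarantee; their theorems use an arbitrary point of the confidence set.

Let $\mathfrak C_q$ be the first-order constant when each round independently uses THaTS with probability $q$ and MULog otherwise. Thus $\mathfrak C_0$ belongs to MULog and $\mathfrak C_1$ to THaTS.

### 2.4 Designs and widths

Fix $\theta_0$ and define the curvature-weighted features
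$$X=\Big\{\pm\sqrt{\dot\mu(\phi(a)^\top\theta_0)}\,\phi(a):a\in\mathcal A\Big\}.$$
The designs on a compact $B\subseteq X$ are $\mathcal D(B)=\operatorname{conv}\{xx^\top:x\in B\}$. Put
$$w_B(V)=\mathbb E\,h_B(V^{-1/2}g),\qquad w_*(B)=\inf_{U\in\mathcal D(B)}w_B(U).$$
The infimum is computed in the span of $B$, over designs invertible there. By Jensen's inequality, $w_B$ decreases as $V$ increases. We write
$$w_*=w_*(X),\qquad W=\sup_{B=-B\subseteq X}w_*(B),\qquad s(V)=\max_{x\in X}\|x\|_{V^{-1}}^2 .$$
Both $w_*$ and $W$ are invariant under invertible linear maps.

The width measures the regret of a fixed design. Take a linear bandit with symmetric action set $B$, unit Gaussian noise, an unrestricted parameter and Gram matrix $V$. Least squares has expected regret at most $w_B(V)$. Under the prior $\mathcal N(0,V^{-1})$, the posterior mean has law $\mathcal N(0,V^{-1}/2)$, so every recommendation has Bayes regret at least $(1-2^{-1/2})w_B(V)$.

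We use the theorem of Kiefer and Wolfowitz (1960): the determinant has a unique maximizer $V_G$ on $\mathcal D(X)$, and $s(V_G)=d$. We have
$$c\sqrt{d\log d}\le w_*\le W\le\min\big\{d,\sqrt{2d\log|X|}\big\}.\tag{1}$$
The upper bounds follow by applying that theorem to each $B$ in its span.

For the lower bound, normalize a design to be $I$. For any orthogonal projection $P$, some $x\in X$ then has $\|Px\|^2\ge\operatorname{rank}P$. Greedy selection gives $\lceil d/2\rceil$ points that, together with their negatives, are $\sqrt{d/2}$-separated. Sudakov's inequality completes the argument.

## 3 Main Results

We begin with the instances on which each rule fails. The upper bounds that follow show that these failures are the worst possible.

### 3.1 Lower Bounds

The *probe instance* of Liu et al. has $k=d-1$ and features
$$\Big\{\tfrac1{\sqrt2}\big(e_0+u/\sqrt k\big):u\in\{\pm1\}^k\Big\}\cup\{\pm e_1,\dots,\pm e_k\}.$$
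We take $\theta_0=\sqrt2\,m\,e_0\in\mathbb B_d(S)$ with $m\ge0$, so that $\kappa_*=1/\dot\mu(m)$.

**Theorem 1 (THaTS misses the probes).** *On the probe instance, $\mathfrak C_0$ and $\mathfrak C_{1/2}$ are at most $3d/\sqrt{\kappa_*}$. If $k\ge2$ and $\kappa_*\le k/(100\log k)$, then $\mathfrak C_1\ge k/32$, whatever recommendation rule is used.*

The experiment of Liu et al., with $d=8$, lies outside this range. The mechanism is a high-dimensional one. A probe carries about $\kappa_*$ times as much information as a cube action. But the sample compares the best of $2^k$ cube actions with the best of $2k$ probes, which favors the cube by a factor of order $k/\log k$ in squared score.

**Theorem 2 (Tightness).** *Let $d\ge C$ and $\sqrt{d\log d}\le\omega\le d$. Each statement below holds at $\theta_0=0$ for some finite symmetric action set with $w_*\le C\omega$, whatever recommendation rule is used.*

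1. $\mathfrak C_1\ge c\,d$.
2. $\mathfrak C_0\ge c\,(d\omega)^{1/2}$, *and moreover* $W\le C\omega$.
3. $\mathfrak C_q\ge c\,(d\omega^2)^{1/3}$ *for every* $q\in[0,1]$.

Appendix D proves both theorems.

### 3.2 Deterministic Algorithm MULog

All our upper bounds rest on one matrix. Let $x(z)$ maximize $x^\top z$ over $X$. For almost every $z$ it is unique and equals $\nabla h_X(z)$. Define
$$F(V)=\mathbb E[x(Z)x(Z)^\top],\qquad Z\sim\mathcal N(0,V^{-1}).$$
To *whiten at $V$* means to replace $X$ by $V^{-1/2}X$ and $V$ by $I$. In whitened coordinates we write
$$w=w_X(I),\qquad s=s(I),\qquad F=F(I),\qquad M=\mathbb E[x(g)g^\top].$$

**Lemma 1.** *In whitened coordinates:*

1. *$M$ is symmetric positive semidefinite and $\operatorname{tr}M=w$. The derivative of $w_X$ at $I$ in direction $A$ is $-\frac12\operatorname{tr}(MA)$.*
2. *$M^2\preceq F$ and $s\le\pi w^2/2$.*
3. *$(\operatorname{tr}M^{2/3})^3\le s\,w_*^2$.*

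*Proof.* (1) By Gaussian integration by parts, $M$ is the Hessian at zero of the convex function $y\mapsto\mathbb Eh_X(y+g)$. The trace identity is $h_X(g)=x(g)^\top g$. For the derivative, differentiate $\mathbb Eh_X(V^{-1/2}g)$ under the expectation.

(2) The matrix $F-M^2$ is the second moment of $x(g)-Mg$. Also $w\ge\mathbb E|x^\top g|=\sqrt{2/\pi}\,\|x\|$ for every $x\in X$.

(3) Work in an eigenbasis of $M$, with eigenvalues $m_i$. An invertible design $U$ has $\operatorname{tr}U\le s$, and Jensen's inequality gives
$$w_X(U)\ge\mathbb E[x(g)^\top U^{-1/2}g]=\operatorname{tr}(MU^{-1/2})\ge\sum_im_iU_{ii}^{-1/2}.$$
Hölder's inequality now gives $\sum_im_i^{2/3}\le w_X(U)^{2/3}s^{1/3}$. ∎

**Theorem 3 (MULog Simple Regret Bound).** *On every instance, $\mathfrak C_0\le(d\,w_*)^{1/2}$.*

### 3.3 Randomized Algorithm THaTS

By Lemma 1, playing $x$ reduces the width by about $\frac12x^\top Mx$. The next lemma is the main step. If the sampled action almost always made little progress, then the actions making little progress would form a subset on which every design has large width.

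**Lemma 2 (Deletion Lemma).** *In whitened coordinates,*
$$\mathbb P\Big(x(g)^\top Mx(g)>\frac{w^3}{17W^2}\Big)\ge\frac1{48}.$$

*Proof.* Let $\beta=w^3/(17W^2)$ and $B=\{x\in X:x^\top Mx\le\beta\}$. Suppose that $\mathbb P(x(g)\notin B)<1/48$.

Take a design $U$ on $B$, so that $\operatorname{tr}(MU)\le\beta$. Put $\alpha=\beta/w$ and $N=(I+U/\alpha)^{-1/2}$. Then $I-U/(2\alpha)\preceq N\preceq I$, which gives $\operatorname{tr}(MN)\ge w/2$.

By Jensen's inequality, the Gaussian Poincaré inequality and Lemma 1(2),
$$\mathbb Eh_X(Ng)^2\le\mathbb Eh_X(g)^2\le w^2+s\le3w^2 .$$
Since $B$ is symmetric, $h_B\ge0$. By Cauchy–Schwarz,
$$\mathbb Eh_B(Ng)\ge\mathbb E\big[\mathbf 1\{x(g)\in B\}\,x(g)^\top Ng\big]\ge\operatorname{tr}(MN)-\sqrt{3w^2/48}\ge w/4 .$$
Therefore
$$w_B(U)\ge w_B(U+\alpha I)=\alpha^{-1/2}\,\mathbb Eh_B(Ng)\ge\frac{w^{3/2}}{4\sqrt\beta}=\frac{\sqrt{17}}4W .$$
This holds for every $U$, contradicting $w_*(B)\le W$. ∎

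**Theorem 4 (THaTS Simple Regret Bound).** *On every instance, $\mathfrak C_1\le\min\{d,\,29W\}$.*

The bound $d$ matches the lower bound of Liu et al. up to a universal constant, with no logarithm and no dependence on $S$. For $K$ actions, (1) also gives $\mathfrak C_1\le C\sqrt{d\log K}$. Theorem 2(2) with $\omega=\sqrt{d\log d}$ gives an instance with $\mathfrak C_0\ge c(d/\log d)^{1/4}\,\mathfrak C_1$.

In the linear model the guarantee holds after nearly linearly many rounds in $d$. The algorithm SimpleLinTS of Liu et al. is THaTS with all curvature weights equal to one, followed by the greedy ridge-regression recommendation. Here $X=\pm\phi(\mathcal A)$.

**Theorem 5 (SimpleLinTS Simple Regret Bound).** *Let the noise be independent standard Gaussian, $\|\theta\|\le S$, $\lambda=S^{-2}$ and $\delta\in(0,1)$. If*
$$T\ge Cd\log(2d)\log(2+TS^2)+C\log(2/\delta),$$
*then with probability at least $1-\delta$ the simple regret is at most $CW\sqrt{\log(2/\delta)/T}$.*

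Consider any class of symmetric action sets closed under taking compact symmetric subsets. The suprema of $W$ and $w_*$ over the class coincide. At constant confidence, SimpleLinTS therefore attains the optimal worst-case rate of fixed designs on every such class.

### 3.4 Mixing the Two Rules

**Theorem 6.** *On every instance, $\mathfrak C_{1/2}\le\min\{3(d\,w_*^2)^{1/3},\,41W\}$.*

The first term is polynomially smaller than the worst case of either rule. The MULog rounds keep $s$ small. By Lemma 1(3), a large width then forces $M$ to have large eigenvalues, and the THaTS rounds make fast progress. Theorem 2(3) shows that no other mixing probability improves the exponent.

Appendices B and C prove Theorems 3, 4 and 6.

## 4 Conclusions

Sampling and maximizing uncertainty do different jobs. Sampling favors directions in which many actions compete, and maximizing finds individually informative actions. Their mixture has a better worst-case ratio than either.

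The results have two limits. The logistic theorems are first-order, and we do not bound the horizon at which they take effect. Also, $w_*$ and $W$ are fixed-design benchmarks, which an algorithm that eliminates poor actions can beat. A polynomial burn-in for Theorem 4, and the behavior of THaTS on the probe instance for larger $\kappa_*$, remain open.

## A Analysis of SimpleLinTS (Theorem 5)

**Step 1: Progress in one round.** Whiten at the current design matrix. Let $x\in X$ satisfy $\ell:=\|x\|^2\le1$ and $\beta:=x^\top Mx>0$. We claim that
$$w-w_X(I+xx^\top)\ge\frac\beta4\Big(\frac\beta{\ell w}\Big)^{\ell}.\tag{2}$$

Put $u=x/\|x\|$ and write $g=\gamma u+g_\perp$. The function $\varphi(y)=\mathbb Eh_X(yu+g_\perp)$ is convex and $\sqrt s$-Lipschitz. By Lemma 1(2), the measure $\nu=\varphi''/(w\sqrt{2\pi})$ has mass at most one.

Let $f(\sigma)=\mathbb E\varphi(\sigma\gamma)$. Then
$$f'(\sigma)=\mathbb E[\gamma\varphi'(\sigma\gamma)]=w\int e^{-y^2/(2\sigma^2)}\,\nu(dy),\qquad f'(1)=u^\top Mu=\beta/\ell .$$
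For $(1+\ell)^{-1/2}\le\sigma\le1$, Hölder's inequality gives $f'(\sigma)/w\ge(f'(1)/w)^{1+\ell}$. The left side of (2) is the integral of $f'$ over this interval, whose length is at least $\ell/4$. This proves (2).

**Step 2: Counting rounds.** Call a round *productive* if the event of Lemma 2 occurs, and *short* if $\ell\le1/\log(27d^2)$.

In a productive round, $\ell\le\pi w^2/2$ and $W\le d$ give $\beta/(\ell w)\ge1/(27d^2)$. If the round is also short, (2) shows that $w$ falls by at least $w^3/(68eW^2)$. Hence $w^{-2}$ rises by at least $1/(34eW^2)$. It never falls in any round.

By Azuma's inequality, at least $T/96$ rounds are productive, with probability at least $1-\delta/2$.

A round that is not short raises the log-determinant by at least $1/(2\log(27d^2))$. The total rise is at most $d\log(1+TS^2)$. By the assumption on $T$, at most $T/192$ rounds are therefore not short. So the final matrix $V$ satisfies $w_X(V)\le CW/\sqrt T$.

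**Step 3: Bounding the regret.** The actions do not depend on the rewards. Given the actions,
$$\hat\theta-\theta=Z-\lambda V^{-1}\theta,$$
where $Z$ is centered Gaussian with covariance at most $V^{-1}$, and $\|\lambda V^{-1}\theta\|_V\le1$. By Gaussian concentration, with probability at least $1-\delta/2$,
$$h_X(\hat\theta-\theta)\le w_X(V)+\sqrt{s(V)}\big(1+\sqrt{2\log(2/\delta)}\big).$$
The regret is at most $2h_X(\hat\theta-\theta)$, and $s(V)\le\pi w_X(V)^2/2$. ∎

## B Reduction to Fluid Paths

In the logistic model, rewards affect the design through the estimated curvature. We show that this feedback is negligible at first order, without assuming that the design converges. The passage to a differential inclusion is a standard device (Benaïm et al., 2005). Constants in this appendix may depend on the instance.

A *fluid path* is a Lipschitz matrix function $V$ on $[0,1]$ such that $V(0)=0$, $V(t)\succeq ctI$ for some $c>0$, and, almost everywhere,
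$$\dot V=qF(V)+(1-q)G,\qquad G\in\mathcal D(X),\quad\operatorname{tr}(GV^{-1})=s(V).\tag{3}$$
In particular, $V(t)/t\in\mathcal D(X)$. Let $\mathcal U$ be the set of endpoints $V(1)$, and put
$$H_T=\sum_{t\le T}\dot\mu(\phi_t^\top\theta_0)\phi_t\phi_t^\top,\qquad X_*=\{\kappa_*^{-1/2}\phi(a):a\text{ optimal at }\theta_0\}\subseteq X .$$

**Proposition 1.** *For any $\theta_T\to\theta_0$, the distance from $H_T/T$ to $\mathcal U$ tends to zero in probability. Moreover,*
$$\mathfrak C_q\le\sup_{U\in\mathcal U}w_{X_*}(U)\le\sup_{U\in\mathcal U}w_X(U).$$

*Proof.* **Step 1: Linear growth of $L_t$.** All curvature weights lie in $[c,1/4]$. Let $a^\circ$ maximize $\|\phi(a)\|_{L_t^{-1}}$. In a THaTS round, with conditional probability at least $1/2$,
$$|\phi(a^\circ)^\top\tilde\theta_t|\ge c\,\|\phi(a^\circ)\|_{L_t^{-1}}\|\tilde\theta_t\|_{L_t}.$$
Since the features span, Cauchy–Schwarz then gives $\|\phi_t\|^2_{L_t^{-1}}\ge c/\lambda_{\min}(L_t)$. In a MULog round this inequality always holds.

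By Azuma's inequality, with probability $1-o(1/T)$, it holds in at least a quarter of the rounds of every dyadic block $[t,2t)\subseteq[T^{1/4},T]$.

Put $y_t=\log(t^d/\det L_t)$. Summing the increments of $\log\det L$ over a block, and using $\lambda_{\min}(L_{2t})\le(\det L_{2t})^{1/d}$, gives
$$y_{2t}+c\,e^{y_{2t}/d}\le y_t+d\log2 .$$
Hence $y_{2t}\le\max\{C,y_t/2\}$. Initially $y_t\le d\log T$, so $y_t\le C$ after $O(\log\log T)$ blocks. Since also $L_t\preceq tI$, we obtain $L_t\succeq ctI$ for all $t\ge\sqrt T$.

**Step 2: Consistency.** Let $\eta_t$ be the centered reward. With probability $1-o(1/T)$, we also have $\|\sum_{i<t}\eta_i\phi_i\|\le\sqrt t\log T$ for all $t\le T+1$. Call the intersection of the two events *good*. Its complement contributes $o(T^{-1/2})$ to the expected regret.

On the good event, $\mathcal L_t$ is $ct$-strongly convex on $\mathbb B_d(S+1)$ for $t\ge\sqrt T$. Thus $\hat\theta_t$, $\bar\theta_t$ and all of $\mathcal W_t$ lie within $T^{-1/5}$ of $\theta_T$ for large $T$. In particular, $(L_{T+1}-H_T)/T\to0$. Integrating the Hessian between $\theta_T$ and $\hat\theta_{T+1}$ gives
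$$Z_T:=\sqrt T(\hat\theta_{T+1}-\theta_T)=\big(H_T/T+o(1)\big)^{-1}\big(\xi_T+o(1)\big),\qquad\xi_T=\frac1{\sqrt T}\sum_{t\le T}\eta_t\phi_t.\tag{4}$$

**Step 3: Passing to the limit.** The function $F$ is smooth on positive definite matrices, because it integrates a fixed bounded function against a Gaussian density.

Suppose the curvature weights are evaluated at $\theta$ instead of $\theta_0$. As $\theta\to\theta_0$, the resulting maximizer tends to $x(z)$ for almost every $z$. By dominated convergence, the expected increment of $L_t$ in a THaTS round is $F(L_t/t)+o(1)$, uniformly for $t\ge\sqrt T$ on the good event.

Let $V_T(t)=L_{\lfloor tT\rfloor+1}/T$. Another application of Azuma's inequality shows that, with probability tending to one,
$$V_T(t)=\int_0^t\big[qF(V_T)+(1-q)G_T\big]+o(1)\quad\text{uniformly in }t.$$
Here $G_T=xx^\top$, where $x\in X$ corresponds to the action MULog would select. It satisfies $\operatorname{tr}(G_TV_T^{-1})=s(V_T)-o(1)$, uniformly on each interval $[\epsilon,1]$.

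Any sequence of such sample paths has a subsequence along which $V_T$ converges uniformly and $G_T$ converges weakly in $L^2$. Because $\mathcal D(X)$ is compact and convex, the limit satisfies (3).

Let $\mathcal V$ be the set of fluid paths with the constant $c$ of Step 1. We have shown that the uniform distance from $V_T$ to $\mathcal V$ tends to zero in probability. This proves the first claim.

**Step 4: The early rounds determine the design.** Take $V,V'\in\mathcal V$ and $\epsilon>0$. Put $\Delta=V-V'$ and $E=\operatorname{tr}(\Delta V^{-1}\Delta V'^{-1})$. On $[\epsilon,1]$, the quantity $E$ is comparable to $\|\Delta\|^2$, and
$$\dot E=2\operatorname{tr}\big[\dot\Delta\,(V'^{-1}-V^{-1})\big]+O(\|\Delta\|^2).$$
The $F$ terms in $\dot\Delta$ contribute $O(\|\Delta\|^2)$. The $G$ terms contribute a nonnegative multiple of
$$\operatorname{tr}(GV'^{-1})-s(V')+\operatorname{tr}(G'V^{-1})-s(V)\le0 .$$
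Gronwall's inequality gives $\|\Delta(1)\|\le C_\epsilon\|\Delta(\epsilon)\|$.

At round $\lfloor\epsilon T\rfloor$, choose from a countable dense subset of $\mathcal V$ a path whose value at $\epsilon$ is within $1/T$ of being closest to $V_T(\epsilon)$. Its endpoint $U_T$ satisfies $H_T/T-U_T\to0$ in probability. By a diagonal argument, the same holds for some sequence $\epsilon=\epsilon_T\to0$.

**Step 5: Bounding the regret.** The matrix $U_T$ is determined by the first $\epsilon_TT$ rounds, and these rounds contribute $o(1)$ to $\xi_T$ in $L^2$. The remaining part of $U_T^{-1/2}\xi_T$ is a martingale sum. Its increments are $O(T^{-1/2})$, and its predictable covariance tends to $I$ in probability.

By the martingale central limit theorem, this sum converges in law to $\mathcal N(0,I)$. The same argument applies after conditioning on any events of the first $\epsilon_TT$ rounds whose probabilities stay bounded below. The limit is therefore independent of the limit of $U_T$.

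By (4), every subsequence has a further subsequence along which $Z_T$ converges in law to $U^{-1/2}g$, where $U$ lies in the closure of $\mathcal U$ and is independent of $g$. On the good event, $\|Z_T\|\le C(1+\|\xi_T\|)$. Since $\mathbb E\|\xi_T\|^2\le1$, we also have uniform integrability.

Pass to a subsequence along which $\kappa_*^{-1/2}\phi(a_*(\theta_T))\to x_*\in X_*$. The logit gap of $\hat a$ is at most $(\phi(\hat a)-\phi(a_*))^\top Z_T/\sqrt T$. The distance from $\kappa_*^{-1/2}\phi(\hat a)$ to $X_*$ tends to zero. Hence, on the good event,
$$\sqrt{\kappa_*T}\,\mathfrak R\le h_{X_*}(Z_T)-x_*^\top Z_T+o(1)\|Z_T\|.$$
Taking expectations proves the second claim. ∎

## C Regret Analysis of MULog, THaTS and Their Mixture

By Proposition 1, it suffices to bound $w(t):=w_X(V(t))$ at $t=1$ along every fluid path. Whitening at $V(t)$, Lemma 1 and (3) give, almost everywhere,
$$\dot w\le-\frac q2\operatorname{tr}(MF)\le-\frac q2\operatorname{tr}M^3.\tag{5}$$

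**Step 1: THaTS rounds.** We have $\operatorname{tr}M^3\ge w^3/d^2$. Lemma 2 gives $\operatorname{tr}(MF)\ge w^3/(816W^2)$. By (5),
$$\frac{\mathrm d}{\mathrm dt}w^{-2}\ge q\max\Big\{\frac1{d^2},\frac1{816W^2}\Big\}.$$
Integrating over $(0,1]$ proves Theorem 4 and the bound $41W$ in Theorem 6.

**Step 2: MULog rounds.** Let $q<1$ and put $D(t)=\log\det V_G-\log\det(V(t)/t)$. This function is nonnegative and bounded. The AM–GM inequality gives $d\,e^{D/d}\le t\operatorname{tr}(V^{-1}V_G)\le t\,s(V)$. Hence
$$t\dot D\le d-(1-q)\,t\,s(V)\le d\big(1-(1-q)e^{D/d}\big).$$
If $D$ exceeded $d\log\frac1{1-q}$ at some time, it would be unbounded as $t\downarrow0$. So $D\le d\log\frac1{1-q}$ throughout.

For $q=0$ this gives $V(t)=tV_G$.

For $q=1/2$, the function $s(V(t))$ is nonincreasing, so
$$\frac t4\,s(V(t))\le\log\det V(t)-\log\det V(t/2)\le2d\log2 .$$
In both cases,
$$s(V(t))\le6d/t.\tag{6}$$

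**Step 3: Proof of Theorem 3.** Whiten at $V(1)=V_G$, so that $\operatorname{tr}M^2\le\operatorname{tr}F\le s=d$. By Hölder's inequality and Lemma 1(3),
$$w^4\le(\operatorname{tr}M^{2/3})^3\operatorname{tr}M^2\le d^2w_*^2 .$$

**Step 4: Proof of Theorem 6.** By Hölder's inequality, Lemma 1(3) and (6),
$$w^7\le(\operatorname{tr}M^{2/3})^6\operatorname{tr}M^3\le\frac{36d^2w_*^4}{t^2}\operatorname{tr}M^3 .$$
With $q=1/2$, inequality (5) gives $\frac{\mathrm d}{\mathrm dt}w^{-6}\ge t^2/(24d^2w_*^4)$. Integrating yields $w(1)^6\le72d^2w_*^4$, and $72^{1/6}<3$. ∎

## D Lower Bounds

All our instances have the following form. There is a block $J=\{1,\dots,k\}$ of coordinates on which $\theta_0$ vanishes, and there are three kinds of actions:

- *cube actions* $\phi_0+\rho u/\sqrt k$ for $u\in\{\pm1\}^J$, where $\phi_0$ vanishes on $J$ and $\phi_0^\top\theta_0=m\ge0$;
- *probes* $\pm e_j$ for $j\in J$;
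- finitely many other actions, which vanish on $J$ and have logit zero at $\theta_0$.

In this appendix we replace $X$ by $2X$, which multiplies fluid paths by four. The weighted probes are then $\pm e_j$. The block part of a weighted cube action has norm $r=2\rho/\sqrt{\kappa_*}$. Write $\tau(V)=\sum_{j\in J}V_{jj}$.

**Lemma 3 (Little information gives large regret).** *Suppose $\rho\sqrt k\ge2$ and $\tau(V(1))\le\tau_0$ for all fluid paths. Then $\mathfrak C_q\ge rk/(16\sqrt{\tau_0})$ for every recommendation rule.*

*Proof.* We use Assouad's method. Let $\theta_v=\theta_0+\varepsilon v$ for $v\in\{\pm1\}^J$, with $\varepsilon^2=k/(\tau_0T)$. Let $v^{(j)}$ be $v$ with sign $j$ flipped. By the chain rule,
$$D_{\mathrm{KL}}(\mathbb P_v,\mathbb P_{v^{(j)}})=(2+o(1))\,\varepsilon^2\,\mathbb E_v[(H_T)_{jj}].$$
Proposition 1 and the boundedness of $H_T/T$ give $\mathbb E_v\tau(H_T)\le(\tau_0/4+o(1))T$. So the average divergence over $v$ and $j$ is at most $1/2+o(1)$. By Pinsker's and Jensen's inequalities, any estimate of $v$ makes at least $(1/4-o(1))k$ sign errors on average.

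Each sign error costs a cube action $2\varepsilon\rho/\sqrt k$ in logit, so the largest gap of a cube action is $2\varepsilon\rho\sqrt k$. Every other action has logit at most $\varepsilon$. Its gap is therefore at least $\varepsilon\rho\sqrt k/2$, a quarter of that largest gap.

Read $v$ off the recommendation if it is a cube action, and guess arbitrarily otherwise. The logit gap is then at least $\varepsilon\rho/(2\sqrt k)$ times the number of sign errors. The average regret is thus at least $(1-o(1))\,\varepsilon\rho\sqrt k/(8\kappa_*)$. Multiplying by $\sqrt{\kappa_*T}$ gives the claim. ∎

**Lemma 4 (Probes are rarely played).** *Suppose $k\ge2$ and $r^2k\ge200\log k$. Every fluid path has $\tau(V(1))\le4r^2+2k/d$. If $q=1$, then $\tau(V(1))\le4r^2$.*

*Proof.* Write $G(t)$ in (3) as a measurable convex combination of matrices $xx^\top$. Let $P$ and $P'$ be the total weights that the terms $qF$ and $(1-q)G$ place on probes during $[0,1]$. Then
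$$\tau(V(1))\le P+P'+r^2.\tag{7}$$
Let $\Sigma(t)$ be the $J\times J$ block of $V(t)^{-1}$, and put $\gamma=(\det\Sigma)^{1/k}$.

**Step 1: MULog rounds.** Let $N_j(t)$ be the weight placed on $\pm e_j$ by $(1-q)G$ up to time $t$. Since $V\succeq N_je_je_j^\top$, we have $N_j\Sigma_{jj}\le1$.

At almost every time when $N_j$ increases, $\Sigma_{jj}=s(V)\ge d/t$, and so $N_j\le1/d$. Thus $P'\le k/d$. If $q=1$, then $P'=0$.

**Step 2: A winning probe usually has large variance.** Let $Z\sim\mathcal N(0,\Sigma)$. Its density is at most $(2\pi\gamma)^{-k/2}$, and the $\ell_1$ ball of radius $R$ has volume at most $(2eR/k)^k$. Hence
$$\mathbb P\big(\|Z\|_1\le k\sqrt\gamma/5\big)\le2^{-k}.$$
Outside this event, the best cube action has score at least $r\|Z\|_1/\sqrt k\ge r\sqrt{k\gamma}/5$.

A probe with $\Sigma_{jj}\le2\gamma$ reaches that score with probability at most $2e^{-r^2k/100}\le2/k^2$. So THaTS selects a probe with $\Sigma_{jj}\le2\gamma$ with probability at most $2^{-k}+2/k\le r^2$.

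**Step 3: Comparing determinant and trace.** Let $p(t)$ be the rate at which $qF$ places weight on probes. The derivative of $-\log\det\Sigma$ is a linear function of $\dot V$. This function is nonnegative on positive semidefinite matrices, and it equals $\Sigma_{jj}$ at $e_je_j^\top$ for $j\in J$. By Step 2,
$$\frac{\mathrm d}{\mathrm dt}\frac k\gamma=-\frac1\gamma\,\frac{\mathrm d}{\mathrm dt}\log\det\Sigma\ge2\big(p(t)-r^2\big).$$
The matrix $\Sigma^{-1}$ is a Schur complement of $V$. So AM–GM gives $k/\gamma\le\operatorname{tr}\Sigma^{-1}\le\tau(V)$.

Integrating yields $2(P-r^2)\le\tau(V(1))$. With (7), this gives $\tau(V(1))\le4r^2+2P'$. ∎

**Proof of Theorem 1.** Here $\rho=1/\sqrt2$ and $r^2=2/\kappa_*$. The assumption on $\kappa_*$ is exactly $r^2k\ge200\log k$, and it implies $\rho\sqrt k\ge2$. Lemmas 3 and 4 give $\mathfrak C_1\ge k/32$.

For the upper bounds, let $q\in\{0,1/2\}$. Applying (6) to the probes gives $(V(1)^{-1})_{jj}\le6d$ for $j\in J$. If $m>0$, then $X_*$ consists of the cube actions, so
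$$w_{X_*}(V(1))\le\frac r{\sqrt k}\,k\sqrt{\frac2\pi}\sqrt{6d}\le\frac{3d}{\sqrt{\kappa_*}},$$
and Proposition 1 applies. If $m=0$, then $\kappa_*=4$. Theorem 3 and Step 1 of Appendix C then give $\mathfrak C_q\le\sqrt2\,d\le3d/\sqrt{\kappa_*}$. ∎

**Proof of Theorem 2.** Take $\theta_0=0$, so that $\kappa_*=4$ and $\rho=r$. Use the features
$$\{\pm e_1,\dots,\pm e_d\}\cup\{ru/\sqrt k:u\in\{\pm1\}^J\},\qquad r\le1 .$$
Spread half of a design evenly over $e_1,\dots,e_k$ and the other half evenly over $e_1,\dots,e_d$. This shows that
$$w_*\le\sqrt2\,rk+2\sqrt{d\log(2d)}.$$
Each choice below has $rk\le C\omega$ and $r\sqrt k\ge2$. Hence $w_*\le C\omega$, and Lemma 3 applies.

*Part 1.* Take $k=d$ and $r^2=200(\log d)/d$. Lemmas 3 and 4 give $\mathfrak C_1\ge d/32$.

*Part 2.* Take $k=\lfloor\omega\rfloor$ and $r=1$. Every design has trace one, so $V_G=I/d$. By Step 2 of Appendix C, $\tau(V(1))=k/d$ when $q=0$. Lemma 3 gives $\mathfrak C_0\ge\sqrt{kd}/16$.

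To bound $W$, split any symmetric subset into its cube actions and its coordinate vectors. By the upper bounds in (1), applied in their spans, the two parts have optimal widths at most $k$ and $\sqrt{2d\log(2d)}$. Averaging their designs gives
$$W\le\sqrt2\big(k+\sqrt{2d\log(2d)}\big)\le C\omega .$$

*Part 3.* Take $k=\lfloor(d\omega^2)^{1/3}\rfloor$ and $r^2=k/d$. For large $d$, we have $r^2k\ge c\,d^{1/3}\ge200\log k$. Lemma 4 gives $\tau(V(1))\le6r^2$ for every $q$, and Lemma 3 gives $\mathfrak C_q\ge k/40$. ∎
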